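# Tracking Percolation Centrality through an Entire Contagion with Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper introduces PercTrack, a sampling algorithm that approximates the percolation centrality of every node of a graph at every step of a contagion. The best known guarantee, due to Cruciani and Pellegrina, covers a single vector of percolation states. Its sample size grows with the average path length and with a likelihood ratio, both of which can be arbitrarily large.

We remove both parameters and extend the guarantee to all steps at once. If the centralities are at most $\hat p$ and the contagion has variability $L$, then $O\big((1+L)\frac{\hat p}{\varepsilon^2}\ln\frac{1+L}{\hat p\delta}\big)$ sampled pairs of nodes suffice in expectation for error $\varepsilon\le\hat p$ and confidence $1-\delta$, on every graph and for any number of steps. With $\hat p=1$, the contagion may also react to the estimates.

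We prove a matching lower bound. In particular, following an infection from two nodes to almost all $n$ nodes takes $\Theta\big(\varepsilon^{-2}\ln n\,\ln\frac{\ln n}{\delta}\big)$ samples for large $n$.

## I. Introduction

Centrality measures rank the nodes of a network by their role in it. When an infection or a rumor is spreading, that role depends on which nodes have already been reached. The *percolation centrality* of Piraveenan et al. [2] accounts for this. Each node has a state in $[0,1]$, and a node is central when it lies on many shortest paths from high states to low states. The scores therefore change over time, even when the graph does not.

Exact algorithms [3], [4] search the graph from every node, so large networks call for sampling. The first sampling methods [5], [6] draw pairs of nodes uniformly. Cruciani and Pellegrina [1] showed that the guarantees of those methods concern a rescaled score, and proposed PercIS, which uses Importance Sampling. Their main theorem states that roughly
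$$\frac{2\hat v+\frac23\varepsilon\hat d}{\varepsilon^2}\,\ln\frac{2\hat d\hat\rho}{\hat v\delta}$$
random shortest paths give error $\varepsilon$ for all nodes. Here $\hat v$ bounds the variance, $\hat d$ is a likelihood ratio, and $\hat\rho$ bounds the average number of internal nodes of a path.

That theorem treats one state vector, and an infection that reaches one node at a time produces about $n$ of them. It also leaves open whether $\hat d$ and $\hat\rho$ are needed. We address both points with a new algorithm, PercTrack. Our contributions are the following.

- We bound the number of samples needed to approximate all centralities at all steps of a contagion that is revealed online (Theorem 1). The bound depends on the contagion through its *variability* $L$, which is $O(\ln n)$ for an infection without recoveries. Its worst-case form holds even if the states react to the estimates, as when the most central nodes are treated.
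- For one state vector, we obtain the guarantee of [1] with no dependence on $\hat d$ or $\hat\rho$ (Corollary 1). No analysis of PercIS can achieve this (Proposition 4).
- We prove that Theorem 1 is optimal up to a constant factor, jointly in $L,\hat p,\varepsilon$ and $\delta$, among algorithms that examine the shortest paths of chosen pairs of nodes (Theorem 2).

The results are theoretical. The constants are large and not optimized, and we report no experiments.

*Related Works.* Sample sizes for betweenness centrality have been bounded through the vertex diameter and related quantities [8]–[11], and through the average path length [12]. The latter approach was carried over to percolation centrality in [7], [1]. Bounds that do not depend on the graph were given in [8], [9] for undirected graphs with unique shortest paths; we allow directions and arbitrary ties. As in [9], [6], we use all the shortest paths of a sampled pair.

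Several of our tools come from other areas. Our importance distribution is an instance of sensitivity sampling [13]. The binary hierarchy of corrections follows the difference estimators of Woodruff and Zhou [14], and $L$ is modeled on the variability of a data stream [15]. The analysis exchanges subpaths in the style of [16], and compares the orders in which paths visit nodes, as is done for unique directed shortest paths [17]. Proposition 2 uses cut counting [18], and the lower bound reduces from a standard problem on noisy bits [19].

## II. Preliminaries

This section fixes the notation and states the earlier results that we use.

### A. Graphs and Percolation Centrality

Let $G=(V,E)$ be a directed or undirected graph with $n\ge3$ nodes, positive edge lengths, and distances $d(\cdot,\cdot)$. A *pair* $z=(s,t)$ is an ordered pair of distinct nodes, and $\Gamma_z$ is its set of shortest paths. Let $f_v(z)$ be the fraction of the paths of $\Gamma_z$ that have $v$ as an internal node, with $f_v(z)=0$ if $\Gamma_z=\emptyset$. One search from $s$ to $t$, followed by a pass over the explored edges, gives $f_v(z)$ for all $v$ [9]. We count this as one *sample*.

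For a state vector $x\in[0,1]^V$, let $w_x(s,t)=\max\{0,x_s-x_t\}$.

**Definition 1.** The percolation centrality of $v$ is $p_x(v)=N_x(v)/C_x(v)$, where
$$N_x(v)=\sum_z w_x(z)f_v(z),\qquad C_x(v)=\sum_{z\not\ni v}w_x(z).$$

Let $M_x=\min_vC_x(v)$ and $M_x(z)=\min_{v\notin z}C_x(v)$. As in [1], we assume that all scores are defined, that is, $M_x>0$.

We measure changes with the seminorm $\|x\|=\sum_{\{s,t\}}|x_s-x_t|$, where the sum is over unordered pairs. Adding the two orientations of each pair gives
$$\sum_zw_x(z)=\|x\|,\qquad\sum_z|w_x(z)-w_y(z)|=\|x-y\|.\tag{1}$$
Hence $N_x(v)$, $C_x(v)$, $M_x$ and $M_x(z)$ each change by at most $\|x-y\|$ when $x$ is replaced by $y$.

### B. Percolation Centrality Approximation

An *$\varepsilon$-approximation* for $x$ is a vector $\tilde p$ with $|\tilde p(v)-p_x(v)|\le\varepsilon$ for all $v$.

PercIS draws $z$ with probability $w_x(z)/\|x\|$, and then one uniform path of $\Gamma_z$. It estimates $p_x(v)$ by the fraction of sampled paths that have $v$ as an internal node, multiplied by $d_v=\|x\|/C_x(v)$. Let $\hat d=\max_vd_v$, let $\hat v\le\hat d^2/4$ bound the variance of one term of each estimate, and let $\sum_vp_x(v)\le\hat d\hat\rho$. With $g(r)=r(\hat d-r)$ and $h(r)=(1+r)\ln(1+r)-r$, Theorem 1 of [1] states that
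$$\ell_{\rm IS}=\sup_{0<r\le\hat d/2,\ g(r)\le\hat v}\ \frac{\hat d^2\ln\big(2\hat d\hat\rho/(r\delta)\big)}{g(r)\,h\big(\varepsilon\hat d/g(r)\big)}\tag{2}$$
samples give an $\varepsilon$-approximation with probability at least $1-\delta$.

We ask for the same guarantee along a sequence of states.

**Definition 2.** A *contagion* is a sequence $x^0,\dots,x^T$ of state vectors, revealed one at a time. An algorithm *$\varepsilon$-tracks* it if, for every $i$, its output after seeing $x^i$ is an $\varepsilon$-approximation for $x^i$. The *variability* of the contagion is
$$L=\sum_{i=1}^T\min\Big\{1,\frac{\|x^i-x^{i-1}\|}{M_{x^{i-1}}}\Big\}.$$

We always have $L\le T$. For spreading processes $L$ is much smaller.

**Lemma 1.** Suppose that no state ever decreases.

1. If all states are in $\{0,1\}$, then $L\le5\ln n$.
2. If $\sum_vx^0_v\ge2$ and at least half of the nodes always have state $0$, then $L\le9\ln n$.

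### C. Uniform Deviation Bounds

We use the maximal inequality of [20, Corollary 5.1] and a standard consequence of Bousquet's inequality [21].

**Fact 1.** Let $\mathcal F$ be a finite family of functions with values in $[-1,1]$, and let $A\ge3$ and $\nu\ge1$. Suppose that, for every distribution $Q$ and every $\gamma\in(0,1]$, $\mathcal F$ is covered by at most $(A/\gamma)^\nu$ balls of radius $\gamma$ in $L_2(Q)$. Let $\mathbb E_\mu f^2\le\beta\le1$ for all $f\in\mathcal F$. For $z_1,\dots,z_\ell$ drawn i.i.d. from $\mu$, let $\Xi=\max_f|\frac1\ell\sum_if(z_i)-\mathbb E_\mu f|$. Then, for an absolute constant $c$,
$$\mathbb E\,\Xi\le c\Big(\sqrt{\nu\beta\ln(A/\sqrt\beta)/\ell}+\nu\ln(A/\sqrt\beta)/\ell\Big),$$
and with probability at least $1-\delta$,
$$\Xi\le2\,\mathbb E\,\Xi+\sqrt{2\beta\ln(1/\delta)/\ell}+3\ln(1/\delta)/\ell .$$

## III. Tracking the Percolation Centrality with PercTrack

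Section III-A defines our sampling distributions and estimators, and Section III-B combines them into PercTrack. Section III-C gives the sample size bounds. Section III-D compares them with those of PercIS and shows that they are optimal. The proofs are in the appendix.

### A. Importance Sampling Distribution and Estimators

Each node $v$ has its own distribution over pairs: $\kappa_x(z,v)=w_x(z)/C_x(v)$ if $v\notin z$, and $0$ otherwise. We give every pair the largest weight that any node gives it:
$$\kappa^*_x(z)=\max_v\kappa_x(z,v)=\frac{w_x(z)}{M_x(z)},\qquad Z_x=\sum_z\kappa_x^*(z),\qquad q_x=\frac{\kappa_x^*}{Z_x}.$$
The likelihood ratio of $q_x$ is $Z_x$. The next lemma bounds it for all states, and shows that $q_x$ changes slowly in total variation distance. Let $v^*$ be a node that minimizes $C_x(v)$.

**Lemma 2.** For every $v\ne v^*$ we have $\|x\|\le4C_x(v)$. Moreover $1\le Z_x\le5$, and
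$$d_{\rm TV}(q_x,q_y)\le4\min\{1,\|x-y\|/M_y\}.$$

The denominators $C_x(v)$ do not involve the graph, so we only estimate the numerators. From pairs $z_1,\dots,z_\ell$ drawn from $q_x$, an unbiased estimator of $N_x(v)$ is
$$\tilde N_x(v)=\frac{Z_x}{\ell}\sum_{i=1}^\ell M_x(z_i)f_v(z_i).\tag{3}$$
From pairs drawn with probability $|w_y(z)-w_x(z)|/\|x-y\|$, an unbiased estimator of $N_y(v)-N_x(v)$ is
$$\tilde\Delta_{x,y}(v)=\frac{\|x-y\|}{\ell}\sum_{i=1}^\ell\operatorname{sgn}\big(w_y(z_i)-w_x(z_i)\big)f_v(z_i).\tag{4}$$
We set $\tilde\Delta_{x,y}=0$ if $\|x-y\|=0$. The error of (4) scales with $\|x-y\|$, so small changes need few samples.

Both distributions can be sampled with the pair sampler of [1], which takes $O(\log n)$ time per pair after sorting the states. For $q_x$, Lemma 2 gives $\kappa^*_x\le\kappa_x(\cdot,v^*)+4w_x/\|x\|$, so rejection from this mixture takes at most five trials on average. For (4), we apply the sampler to the vector $y-x$ to choose $\{s,t\}$, and then choose the orientation in proportion to $|w_y-w_x|$.

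### B. PercTrack Algorithm

PercTrack divides time into *epochs*, during each of which the states move little. At the start of an epoch it applies (3). Within the epoch it joins consecutive state vectors by segments and places equally spaced *checkpoints* on the resulting curve. It reaches each checkpoint from an earlier one by a correction of the form (4).

The sample sizes are given by
$$\ell(\alpha,\beta,\delta)=\Big\lceil\frac{c_0\beta}{\alpha^2}\ln\frac3{\beta\delta}\Big\rceil,$$
where $c_0$ is the absolute constant of Proposition 1 below. Let
$$J=\lceil\log_2(4\hat p/\varepsilon)\rceil,\qquad\alpha_j=2^{3j/4}\varepsilon/(24\hat p).$$
An integer $1\le k<2^J$ has *level* $j\in\{1,\dots,J\}$ if $2^{J-j}$ is the largest power of two dividing it. Its *parent* is $k-2^{J-j}$.

**Algorithm 1: PercTrack**

*Input:* $G$, parameters $0<\varepsilon\le\hat p\le1$ and $\delta\in(0,1/2]$, and a contagion.

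Set $e\gets0$. On receiving $x^i$:

1. If $i>0$, set $\lambda\gets\lambda+\|x^i-x^{i-1}\|$.
2. If $i=0$ or $\lambda\ge\hat pM/2$, start a new epoch:
   - set $e\gets e+1$, $\delta_e\gets\delta/(2e^2)$, $\lambda\gets0$, $y_0\gets x^i$, $M\gets M_{y_0}$, and $\omega\gets\hat pM/2^{J+1}$;
   - obtain a sample $\mathcal S$ of $\ell_e=\ell(\varepsilon/80,\hat p,\delta_e/4)$ pairs from $q_{y_0}$, as described below;
   - set $A_0\gets\tilde N_{y_0}$, computed from $\mathcal S$.
3. For each integer $1\le k\le\lambda/\omega$ not yet handled in this epoch, in increasing order:
   - let $y_k$ be the first point of the curve at arc length $k\omega$ from $y_0$, measured with $\|\cdot\|$;
   - let $j$ be the level of $k$ and $k'$ its parent;
   - set $A_k\gets A_{k'}+\tilde\Delta_{y_{k'},y_k}$, using $\ell(\alpha_j,1,\delta_e4^{-j})$ fresh pairs.
4. Output $\tilde p(v)=A_{\lfloor\lambda/\omega\rfloor}(v)/C_{x^i}(v)$ for all $v$.

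If $\hat p=1$ or $e=1$, the sample $\mathcal S$ is drawn afresh. Otherwise we recycle the previous sample by maximal coupling. Let $q$ and $q'$ be the old and new distributions. Independently, each pair $z$ of $\mathcal S$ is kept with probability $\min\{1,q'(z)/q(z)\}$, and is otherwise replaced by a draw proportional to $\max\{0,q'-q\}$. Fresh draws from $q'$ then bring the size up to $\ell_e$. The values $f_v(z)$ of kept pairs are stored, so only new pairs require a search of the graph.

### C. Analysis of PercTrack

The main difficulty is to control all nodes without a union bound over them, since that is the source of the term $\ln\hat\rho$ in (2). We show that, at any fixed resolution, a graph has only a bounded number of different functions $f_v$.

Along a shortest path, $f_v(z)$ can oscillate arbitrarily often. The *ratio* between the values for two pairs is much more stable. Let $V_z=\{v:f_v(z)>0\}$. For $z=(s,t)$ and $z'=(s',t')$, call a set $W\subseteq V_z\cap V_{z'}$ *aligned* if $d(s,v)-d(s',v)$ is constant on $W$.

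**Lemma 3.** Let $W$ be aligned, with $f_v(z)\ge\gamma>0$ on $W$, and let $r(v)=f_v(z')/f_v(z)$. Let $v_1,v_2,\dots$ be the nodes of $W$ on a uniform path of $\Gamma_z$, in order. Then
$$\mathbb E\sum_i|r(v_{i+1})-r(v_i)|\le4/\gamma .$$

This limits the number of nodes that a set of pairs can tell apart.

**Lemma 4.** Let $z_1,\dots,z_k$ be pairs, $\gamma\in(0,1]$, and $U\subseteq V$. Suppose that for all distinct $u,v\in U$ there is a $j$ with $|f_u(z_j)-f_v(z_j)|>\gamma$. Then $|U|\le2^{15}k^{10}\gamma^{-18}$.

With Fact 1, we obtain a deviation bound in which the graph does not appear.

**Proposition 1.** There is an absolute constant $c_0\ge1$ with the following property. Let $\mu$ be a distribution over pairs, let $a$ map pairs to $[-1,1]$, and let $0<\alpha\le\beta\le1$. Let $U$ be a set of nodes with $\mathbb E_\mu(af_v)^2\le\beta$ for all $v\in U$. With probability at least $1-\delta$, the average of $af_v$ over $\ell(\alpha,\beta,\delta)$ i.i.d. pairs from $\mu$ is within $\alpha$ of its mean for all $v\in U$.

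We can now state the main result.

**Theorem 1.** Let $G$ be any graph, $0<\varepsilon\le\hat p\le1$, and $\delta\in(0,1/2]$. In each of the following cases, PercTrack $\varepsilon$-tracks the contagion with probability at least $1-\delta$.

**(a)** The contagion does not depend on the random choices of the algorithm, and $p_{x^i}(v)\le\hat p$ for all $i$ and $v$. The expected number of samples is then
$$O\Big((1+L)\,\frac{\hat p}{\varepsilon^2}\,\ln\frac{1+L}{\hat p\,\delta}\Big).$$

**(b)** We have $\hat p=1$, and each $x^i$ may depend on all earlier outputs and random choices. The number of samples is then always
$$O\Big(\frac{1+L}{\varepsilon^2}\,\ln\frac{1+L}{\delta}\Big).$$

The hidden constants are absolute, and the algorithm needs to know neither $T$ nor $L$. In the setting of [1], where $T=0$, it does not need $\hat p$ either.

**Corollary 1.** Let $x$ be a state vector and $p^*=\max_vp_x(v)$. Without knowing $p^*$, one can compute, with probability at least $1-\delta$, an $\varepsilon$-approximation from
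$$O\Big(\frac{p^*+\varepsilon}{\varepsilon^2}\ln\frac2{(p^*+\varepsilon)\delta}\Big)$$
samples.

When $L$ exceeds $n$, it is cheaper to draw one sample that serves all state vectors.

**Proposition 2.** Draw $\ell\ge16n\varepsilon^{-2}\ln(2n/\delta)$ uniform pairs independently. With probability at least $1-\delta$, the values
$$\frac{n(n-1)}{\ell\,C_x(v)}\sum_{i=1}^\ell w_x(z_i)f_v(z_i)$$
form an $\varepsilon$-approximation for every state vector $x$ simultaneously.

We may run PercTrack with $\hat p=1$ until it has used this many samples and then switch, allowing failure probability $\delta/2$ to each part. Every contagion is thus tracked with $O(K\varepsilon^{-2}\ln(K/\delta))$ samples, where $K=\min\{1+L,n\}$.

### D. Comparison of PercTrack with PercIS and Lower Bounds

We first compare the two bounds for a single state vector.

**Proposition 3.** If $0<p^*\le1/2$, then
$$\ell_{\rm IS}\ge\max\Big\{\frac{\hat d}\varepsilon,\ \frac{p^*}{\varepsilon^2}\ln\frac{2\hat d\hat\rho}{p^*\delta}\Big\}.$$

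So Corollary 1 is $O(\ell_{\rm IS})$ whenever $\varepsilon\le p^*\le1/2$ and $\hat d\hat\rho\ge1$, and the gain is unbounded as $\hat d$ or $\hat\rho$ grows. For example, the states $(1,\eta,0,\dots,0)$ have $\hat d\ge1/\eta$. The dependence on path length belongs to the estimator of PercIS itself.

**Proposition 4.** For every $k\ge2$ there is an instance with $6k+3$ nodes and $\hat d=2$ on which the estimator of PercIS, with at most $\log_2k$ samples, has error at least $1/4$ with probability greater than $1/2$.

For fixed $\varepsilon$ and $\delta$, PercTrack uses a constant number of samples on these instances.

Finally, we consider all *pair-sampling algorithms*. Such an algorithm knows $V$ and may know the whole contagion in advance. It learns about the edges only by choosing pairs $z$, possibly adaptively, and receiving $\Gamma_z$. This covers the sampling schemes of [1], [5], [6] and ours.

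**Theorem 2.** Let $\delta\le1/16$, $104\varepsilon\le\hat p\le1$, and $n\ge(\hat p/\varepsilon)^2\ln(2n/\delta)$. For every integer $1\le K\le\hat pn/12$ there are a binary contagion with $1+L\le K$ and a family of unweighted directed graphs on $n$ nodes, with all centralities at most $\hat p$, such that the following holds. Any pair-sampling algorithm that $\varepsilon$-tracks the contagion with probability at least $1-\delta$ on each graph of the family uses
$$\Omega\Big(K\,\frac{\hat p}{\varepsilon^2}\,\ln\frac K{\hat p\,\delta}\Big)$$
samples in expectation on one of them. If $K\le\log_2(\hat pn)-3$, the contagion can be chosen so that no state decreases.

In this range both parts of Theorem 1 are tight, and so is the bound that follows Proposition 2. Taking $\hat p=1$ and using Lemma 1, infections without recoveries have sample complexity $\Theta\big(\varepsilon^{-2}\ln n\,\ln\frac{\ln n}\delta\big)$. Running PercIS after each new infection would take about $n$ executions. Theorem 2 concerns the number of pairs examined; it is not a lower bound on running time.

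## IV. Conclusion

We have determined, up to a constant factor, how many sampled pairs are needed to approximate all percolation centralities throughout a contagion. The answer depends on the variability of the states and on the largest centrality, and not on path lengths or on a likelihood ratio.

Two questions remain open. The first is whether the factor $\hat p$ of Theorem 1(a) can be kept when the contagion reacts to the estimates. The second is to find the best exponents in Lemma 4, which govern the constants and hence the practical value of the bounds.

## References

[1] A. Cruciani and L. Pellegrina, "Fast percolation centrality approximation with importance sampling," arXiv:2509.11454, 2025.

[2] M. Piraveenan, M. Prokopenko, and L. Hossain, "Percolation centrality: Quantifying graph-theoretic impact of nodes during percolation in networks," *PLoS ONE*, 2013.

[3] U. Brandes, "A faster algorithm for betweenness centrality," *J. Math. Sociol.*, 2001.

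[4] A. Chandramouli, S. Jana, and K. Kothapalli, "Efficient parallel algorithms for computing percolation centrality," *HiPC*, 2021.

[5] A. M. de Lima, M. V. G. da Silva, and A. L. Vignatti, "Estimating the percolation centrality of large networks through pseudo-dimension theory," *KDD*, 2020.

[6] A. M. de Lima, M. V. G. da Silva, and A. L. Vignatti, "Percolation centrality via Rademacher complexity," *Discrete Appl. Math.*, 2022.

[7] A. Cruciani, "Fast estimation of percolation centrality," arXiv:2408.02389, 2024.

[8] M. Riondato and E. M. Kornaropoulos, "Fast approximation of betweenness centrality through sampling," *Data Min. Knowl. Discov.*, 2016.

[9] M. Riondato and E. Upfal, "ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages," *ACM TKDD*, 2018.

[10] M. Borassi and E. Natale, "KADABRA is an adaptive algorithm for betweenness via random approximation," *ESA*, 2016.

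[11] C. Cousins, C. Wohlgemuth, and M. Riondato, "Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages," *ACM TKDD*, 2023.

[12] L. Pellegrina and F. Vandin, "SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds," *ACM TKDD*, 2024.

[13] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[14] D. P. Woodruff and S. Zhou, "Tight bounds for adversarially robust streams and sliding windows via difference estimators," *FOCS*, 2021.

[15] D. Felber and R. Ostrovsky, "Variability in data streams," *PODS*, 2016.

[16] I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Adv. Math.*, 1985.

[17] S. Funke, A. Nusser, and S. Storandt, "On k-path covers and their applications," *PVLDB*, 2014.

[18] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Math. Oper. Res.*, 1999.

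[19] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[20] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximation of suprema of empirical processes," *Ann. Statist.*, 2014.

[21] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math.*, 2002.

## Appendix: Missing Proofs

**Proof of Lemma 1.** For $c>0$ and $u\ge0$, the inequality $\ln(1+u)\ge u/(1+u)$ gives $\min\{1,cu\}\le(c+1)\ln(1+u)$.

For part 1, consider a step from $k$ to $k+j$ nodes of state $1$. Since the scores are defined, $2\le k\le k+j\le n-2$. The step has seminorm $j(n-j)\le jn$. Before it,
$$M_x=\min\{(k-1)(n-k),\,k(n-k-1)\}\ge k(n-k)/2 .$$
Its contribution to $L$ is therefore at most
$$\min\Big\{1,\frac{2j}k\Big\}+\frac{2j}{n-k}\le3\ln\frac{k+j}k+2\ln\frac{n-k}{n-k-j}.$$
These terms telescope to at most $5\ln n$.

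For part 2, let $X_i=\sum_vx_v^i\ge2$, and note that $n\ge4$. After removing any node, at least $n/2-1\ge n/4$ nodes have state $0$, and the states sum to at least $X_i/2$. So $M_{x^i}\ge nX_i/8$. Also $\|x^{i+1}-x^i\|\le n(X_{i+1}-X_i)$. The step contributes at most $9\ln(X_{i+1}/X_i)$, and the sum telescopes. ∎

**Proof of Lemma 2.** Let $v\neq v^*$. Every unordered pair other than $\{v,v^*\}$ is counted in $C_x(v)$ or in $C_x(v^*)$. For any third node $u$,
$$|x_v-x_{v^*}|\le|x_v-x_u|+|x_u-x_{v^*}|\le C_x(v^*)+C_x(v).$$
Hence $\|x\|\le2(C_x(v)+C_x(v^*))\le4C_x(v)$. It follows that
$$\kappa_x(z,v^*)\le\kappa^*_x(z)\le\kappa_x(z,v^*)+4w_x(z)/\|x\|,$$
and summing over $z$ gives $1\le Z_x\le5$.

Let $\theta=\|x-y\|/M_y$. The last claim is trivial if $\theta>1/2$. Otherwise $|M_x(z)-M_y(z)|\le\theta M_y$ and $M_x(z)\ge M_y/2$, so
$$|\kappa_x^*(z)-\kappa_y^*(z)|\le\frac{2|w_x(z)-w_y(z)|}{M_y}+2\theta\kappa_y^*(z).$$
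By (1), the sum over $z$ is at most $2\theta+2\theta Z_y\le4\theta Z_y$. The same quantity bounds $|Z_x-Z_y|$. Therefore
$$2d_{\rm TV}(q_x,q_y)\le\frac{\sum_z|\kappa^*_x(z)-\kappa^*_y(z)|+|Z_x-Z_y|}{Z_y}\le8\theta.\qquad∎$$

**Proof of Lemma 3.** Assume $W\ne\emptyset$. Let $P\in\Gamma_z$ and $P'\in\Gamma_{z'}$ be independent and uniform. Since $W$ is aligned, both paths visit their nodes of $W$ in increasing order of $d(s,\cdot)$. For $u,v\in W$, let $F(u,v)$ be the probability that $v\in P$ and that $u$ is the last node of $W$ before $v$ on $P$. Define $F'(u,v)$ in the same way for $P'$. Let $\pi(v)$ be the probability that $v$ is the first node of $W\cap P\cap P'$, so that $\sum_v\pi(v)\le1$.

Fix $v$, and consider the outcomes in which $v$ belongs to $W\cap P\cap P'$ but is not its first node. Let $b$ be the node that immediately precedes $v$ in this set, and exchange the subpaths of $P$ and $P'$ from $b$ to $v$. Both are shortest paths from $b$ to $v$, so the result is again in $\Gamma_z\times\Gamma_{z'}$. Their interiors share no node of $W$, so $b$ still immediately precedes $v$ among the common nodes of $W$. The exchange is therefore a probability-preserving involution on these outcomes. It swaps the last node of $W$ before $v$ on $P$ with the one on $P'$.

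Now $F(u,v)f_v(z')$ is the probability that both paths contain $v$ and that $u$ is the last node of $W$ before $v$ on $P$. Likewise, $F'(u,v)f_v(z)$ is the corresponding probability for $P'$. The outcomes above contribute equally to the two, so
$$\sum_u|F(u,v)f_v(z')-F'(u,v)f_v(z)|\le2\pi(v).$$
Dividing by $f_v(z)\ge\gamma$ and summing over $v$ gives
$$\sum_{u,v}|F(u,v)r(v)-F'(u,v)|\le2/\gamma .$$
Now fix $u$ instead, and exchange the subpaths from $u$ to the next common node of $W$. The unmatched outcomes are those in which $u$ is the last common node, and the same argument gives
$$\sum_{u,v}|F(u,v)r(u)-F'(u,v)|\le2/\gamma .$$
By the triangle inequality, $\sum_{u,v}F(u,v)|r(u)-r(v)|\le4/\gamma$. This sum is the expectation in the statement. ∎

**Proof of Lemma 4.** Write $z_i=(s_i,t_i)$, $N=|U|$ and $\eta=\gamma^3/k^3$. Call an index $i$ *heavy* at $v$ if $f_v(z_i)\ge\gamma$. By the hypothesis, at most one node of $U$ has no heavy index.

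For $i\ne j$, partition $U\cap V_{z_i}\cap V_{z_j}$ into *$(i,j)$-blocks* according to the value of $d(s_i,v)-d(s_j,v)$. Each block is aligned. A block is *large* if it has at least $\eta N$ nodes, so there are at most $1/\eta$ large $(i,j)$-blocks. We say that $i$ and $j$ are *linked at $v$* if $v$ is in a large $(i,j)$-block.

*Step 1: for most nodes, two indices are linked to all other heavy ones.* For distinct $i,j,l$, let $U_{ijl}$ be the set of nodes of $U$ at which these three indices are heavy and pairwise not linked. Independent uniform paths for $z_i,z_j,z_l$ share at least $\gamma^3|U_{ijl}|$ nodes of $U_{ijl}$ in expectation.

Fix one shared node $v$. For any other shared node $u$, two of the three paths visit $u$ and $v$ in the same order. Say that the paths for $z_i$ and $z_j$ both visit $v$ first; the other cases are symmetric. Then
$$d(s_i,u)-d(s_i,v)=d(v,u)=d(s_j,u)-d(s_j,v),$$
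so $u$ is in the $(i,j)$-block of $v$. Thus all shared nodes lie in the three blocks of $v$, none of which is large. It follows that $|U_{ijl}|\le3\eta N/\gamma^3=3N/k^3$. The union of the sets $U_{ijl}$ has at most $N/2$ nodes.

At least $N/2-1$ nodes are outside this union and have a heavy index. At each of them, a maximal set of pairwise unlinked heavy indices has one or two elements. Hence there are indices $i_1,i_2$, possibly equal, and a set $U_0\subseteq U$ with $|U_0|\ge(N/2-1)/k^2$ such that, at every $v\in U_0$, both $i_1$ and $i_2$ are heavy and every other heavy index is linked to one of them.

*Step 2: one index controls those linked to it.* We claim the following. If $i$ is heavy at all nodes of a nonempty set $X\subseteq U$, then some $X'\subseteq X$ with $|X'|\ge\gamma^9|X|/(114k^4)$ satisfies
$$|f_u(z_j)-f_v(z_j)|\le\gamma\quad\text{for all }u,v\in X'\text{ and all }j\text{ equal to }i\text{ or linked to }i\text{ at }v.\tag{5}$$

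Let $P$ be uniform in $\Gamma_{z_i}$ and $Y=|P\cap X|$, so that $\mathbb EY\ge\gamma|X|$. For each $j\neq i$ and each large $(i,j)$-block $B$, consider the sum in Lemma 3 for $W=B\cap X$ and the ratio $r_j(v)=f_v(z_j)/f_v(z_i)$. Let $R$ be the total of these sums. There are at most $k/\eta$ of them, so $\mathbb ER\le R_0:=4k^4/\gamma^4$. Hence some path $P$ satisfies
$$Y-\frac{\gamma|X|}{2R_0}R\ge\frac{\gamma|X|}2 .$$
Fix this path. Since $Y\le|X|$, it has $Y\ge\gamma|X|/2$ and $R\le2R_0/\gamma=8k^4/\gamma^5$.

List $P\cap X$ in the order of $P$. Each $(i,j)$-block $B$ occupies an interval of the list. Indeed, let $u,u'\in B$, with $u,v,u'$ appearing in this order. Alignment gives $d(s_j,u')=d(s_j,u)+d(u,u')$. As $u'\in V_{z_j}$, the subpath of $P$ from $u$ to $u'$ extends to a path of $\Gamma_{z_j}$. So $v\in V_{z_j}$ and $d(s_j,v)=d(s_j,u)+d(u,v)$, which means that $v\in B$.

Cut the list at both ends of the interval of every large $(i,j)$-block, for all $j\neq i$. This takes at most $2k^4/\gamma^3$ cuts. Next, give each gap between consecutive nodes a weight equal to its contribution to $R$. Scan the list, and cut at a gap whenever the weight accumulated since the last cut, including that gap, exceeds $\gamma/2$. This adds at most $2R/\gamma\le16k^4/\gamma^6$ cuts, so there are at most $19k^4/\gamma^6$ pieces.

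Split each piece into at most $3/\gamma^2$ classes, on each of which $f_v(z_i)$ varies by at most $\gamma^2/2$. The largest class $X'$ has at least $Y\gamma^8/(57k^4)\ge\gamma^9|X|/(114k^4)$ nodes, and it satisfies (5) for $j=i$. If $j$ is linked to $i$ at $v\in X'$, the whole piece lies in one large $(i,j)$-block, so $|r_j(u)-r_j(v)|\le\gamma/2$ for all $u\in X'$. Since $r_j\le1/\gamma$,
$$|f_u(z_j)-f_v(z_j)|\le|r_j(u)-r_j(v)|\,f_u(z_i)+r_j(v)\,|f_u(z_i)-f_v(z_i)|\le\gamma .$$
This proves the claim.

*Step 3: conclusion.* We may assume $N>2$, so that $U_0\neq\emptyset$. Apply Step 2 to $U_0$ with $i_1$, and then to the resulting set with $i_2$. Let $u,v$ be in the final set. If $j$ is heavy at $u$ or at $v$, then Step 1 and (5) give $|f_u(z_j)-f_v(z_j)|\le\gamma$. Otherwise both values are below $\gamma$, and the same inequality holds. So $u=v$. Therefore $(N/2-1)/k^2\le(114k^4/\gamma^9)^2$, which gives $N\le2^{15}k^{10}\gamma^{-18}$. ∎

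**Proof of Proposition 1.** Let $Q$ be a distribution over pairs. Suppose that $N\ge2$ of the functions $f_v$ have pairwise $L_2(Q)$ distance greater than $\gamma$. Any two of them differ by more than $\gamma/2$ with $Q$-probability at least $\gamma^2/2$. Draw $k=\lceil4\gamma^{-2}\ln N\rceil$ pairs from $Q$. Two given functions are within $\gamma/2$ on all of these pairs with probability at most $N^{-2}$. So some choice of $k$ pairs separates every two of the functions by more than $\gamma/2$.

Lemma 4 now gives $N=O(\gamma^{-38}\ln^{10}N)$. Since $\ln^{10}N=O(\sqrt N)$, we get $N=O(\gamma^{-76})$. A maximal separated set is a cover, and multiplication by $a$ does not increase distances. Hence $\{af_v:v\in U\}$ satisfies the hypothesis of Fact 1 with $\nu=76$ and an absolute constant $A$.

Let $\Lambda=\ln(3/(\beta\delta))$. With probability at least $1-\delta$, the largest deviation is $O(\sqrt{\beta\Lambda/\ell}+\Lambda/\ell)$. For $\ell\ge c_0\beta\Lambda/\alpha^2$ and $\alpha\le\beta$ this is $O(\alpha/\sqrt{c_0})$, which is at most $\alpha$ when $c_0$ is large enough. ∎

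**Proof of Theorem 1.** *Distribution of the samples.* In case (a), the epochs and checkpoints are determined by the contagion alone. Maximal coupling turns an i.i.d. sample from $q$ into an i.i.d. sample from $q'$. So in each epoch $\mathcal S$ is i.i.d. from $q_{y_0}$. In case (b), every sample is drawn afresh after the vectors that define it are known, and we apply the bounds below conditionally on the history up to that draw. We do not use independence between different estimates.

*Error at the start of an epoch.* Write $y=y_0$, and let $v^*$ minimize $C_y$. For $v\ne v^*$, take $a(z)=M_y(z)/\|y\|\in[0,1]$. Then $\tilde N_y(v)$ is $Z_y\|y\|$ times the sample average of $af_v$, and
$$\mathbb E(af_v)^2\le\mathbb E\,af_v=\frac{N_y(v)}{Z_y\|y\|}\le\hat p .$$
By Lemma 2, $Z_y\|y\|\le20C_y(v)$.

For $v^*$, we have $M_y(z)=C_y(v^*)$ whenever $f_{v^*}(z)>0$. So $\tilde N_y(v^*)$ is $Z_yC_y(v^*)$ times the sample average of $f_{v^*}$, and $\mathbb Ef_{v^*}^2\le p_y(v^*)/Z_y\le\hat p$.

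Two applications of Proposition 1, with $\alpha=\varepsilon/80$ and $\beta=\hat p$, show that with probability at least $1-\delta_e/2$,
$$|A_0(v)-N_y(v)|\le\varepsilon C_y(v)/4\quad\text{for all }v.\tag{6}$$

*Error of the corrections.* Within an epoch $\lambda<\hat pM/2=2^J\omega$, so all checkpoints have index below $2^J$. Since $2^J<8\hat p/\varepsilon$, we have $\alpha_j\le1$. A checkpoint $k$ of level $j$ with parent $k'$ satisfies $\|y_k-y_{k'}\|\le2^{-j-1}\hat pM$. By Proposition 1 with $\beta=1$, except with probability $\delta_e4^{-j}$, its correction has error at most
$$\alpha_j2^{-j-1}\hat pM=2^{-j/4}\varepsilon M/48\tag{7}$$
at every node. There are at most $2^{j-1}$ checkpoints of level $j$. So (6) and (7) hold throughout epoch $e$ except with probability $\delta_e$. As $\sum_e\delta_e<\delta$, they hold in all epochs with probability at least $1-\delta$.

*Accuracy of the output.* Assume this event. Let $x$ be the current state vector and $k=\lfloor\lambda/\omega\rfloor$. The chain of parents from $k$ to $0$ uses each level at most once, and $\sum_{j\ge1}2^{-j/4}<6$. So the corrections add an error of at most $\varepsilon M/8$. Also $\|x-y_k\|\le\omega\le\varepsilon M/8$. With (1), (6) and $M\le C_y(v)$, we get
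$$|A_k(v)-N_x(v)|\le\varepsilon C_y(v)/2 .$$
Finally, $C_x(v)\ge C_y(v)-\lambda\ge C_y(v)/2$. Hence $|\tilde p(v)-p_x(v)|\le\varepsilon$.

*Number of epochs.* The steps from the start of one epoch to the start of the next have total seminorm at least $\hat pM/2$. Each of them leaves from a vector $x$ with $M_x\le3M/2$. Together they contribute at least $\hat p/3$ to $L$. So the number of epochs is $\bar e\le1+3L/\hat p$.

*Number of samples.* Let $\Lambda=\ln((1+L)/(\hat p\delta))$. For $e\le\bar e$ we have $\ln(1/\delta_e)=O(\Lambda)$ and $\ell_e=O(\hat p\Lambda/\varepsilon^2)$. The corrections of one epoch use at most
$$\sum_{j=1}^J2^{j-1}\ell(\alpha_j,1,\delta_e4^{-j})=O\Big(\frac{\hat p^2}{\varepsilon^2}\sum_{j\ge1}2^{-j/2}(j+\Lambda)\Big)=O\Big(\frac{\hat p^2\Lambda}{\varepsilon^2}\Big)$$
samples. Over all epochs this is $O((1+L)\hat p\Lambda/\varepsilon^2)$.

It remains to count the pairs drawn for $\mathcal S$. If $\hat p=1$, there are at most $\bar e\,\ell_{\bar e}\le(1+3L)\ell_{\bar e}$. Otherwise, at most $\ell_{\bar e}$ pairs are drawn to create and enlarge $\mathcal S$. At each new epoch, each pair is replaced with probability $d_{\rm TV}(q,q')$. By Lemma 2 and the triangle inequality, these distances sum to at most $4L$. So the expected number of pairs is at most $(1+4L)\ell_{\bar e}$. Both bounds of the theorem follow. ∎

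**Proof of Corollary 1.** For $T=0$, PercTrack uses exactly $\ell_1$ samples. Start with $\hat p=1$. While $\hat p\ge2\varepsilon$, run it with accuracy $\hat p/8$ and failure probability $\delta\hat p/4$. If all estimates are at most $3\hat p/8$, halve $\hat p$; otherwise stop.

Except with probability $\delta/2$, all these runs are accurate. In that case $\hat p$ always remains an upper bound on $p^*$, and its final value satisfies
$$\max\{p^*,\varepsilon\}\le\hat p\le\max\{4p^*,2\varepsilon\}.$$
The costs of the runs grow geometrically, so they sum to $O(\hat p^{-1}\ln(1/(\hat p\delta)))$ for the final $\hat p$. Since $\hat p^{-1}\le\hat p/\varepsilon^2$, one more run with accuracy $\varepsilon$ and failure probability $\delta/2$ gives the claim. ∎

**Proof of Proposition 2.** Fix $v$ and a nonempty proper subset $S$ of $V\setminus\{v\}$. Let $x$ be the indicator of $S$ and $k=\min\{|S|,n-1-|S|\}$. For a uniform pair $z$, the variable $w_x(z)f_v(z)$ lies in $[0,1]$ and has mean at most
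$$b:=\frac{C_x(v)}{n(n-1)}=\frac{|S|(n-1-|S|)}{n(n-1)}.$$
Note that $b\ge k/(2n)$. By Bernstein's inequality, the sample average deviates from the mean by more than $\varepsilon b$ with probability at most
$$2\exp(-3\ell\varepsilon^2b/8)\le2(\delta/(2n))^{3k}.$$
At most $2n^{k+1}$ choices of $(v,S)$ have a given $k$. So the total failure probability is at most $4\delta\sum_{k\ge1}8^{-k}<\delta$. Outside this event, the estimate of $N_x(v)$ has error at most $\varepsilon C_x(v)$ for all $(v,S)$.

The quantities $N_x(v)$, its estimate, and $C_x(v)$ do not depend on $x_v$, and they vanish if $x$ is constant on $V\setminus\{v\}$. So the bound holds for all binary $x$. For general $x$ we have $w_x=\int_0^1w_{x(\theta)}\,d\theta$, where $x(\theta)$ is the indicator of $\{u:x_u>\theta\}$. All three quantities are linear in $w_x$, so integrating proves the claim. ∎

**Proof of Proposition 3.** As $r\to0$, the expression in (2) tends to $\hat d/\varepsilon$. For a most central node $v$, one term of the estimate has variance $p^*(d_v-p^*)\ge p^*/2$. So the supremum includes a point $r$ with $g(r)=p^*/2$, and this point satisfies $r\le2g(r)/\hat d\le p^*$. Using $h(u)\le u^2/2$ at this point gives the second bound. ∎

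**Proof of Proposition 4.** Take nodes $a_0,\dots,a_k$, and join $a_{i-1}$ to $a_i$ by two directed paths of two edges, through new nodes $b_i$ and $b_i'$. Add two sources of state $1$ with edges to $a_0$, and $3k$ sinks with edges from $a_k$. All nodes other than the sources have state $0$. Then $\hat d=2$, $C_x(b_i)=12k$ and $N_x(b_i)\ge3k$, so $p_x(b_i)\ge1/4$.

Condition on the $\ell\le\log_2k$ sampled pairs. Each $b_i$ is internal to none of the sampled paths with probability at least $2^{-\ell}\ge1/k$, independently over $i$. So some $b_i$ has estimate $0$ with probability at least $1-(1-1/k)^k>1/2$. ∎

**Proof of Theorem 2.** *The instances.* Let $H=\lceil1/\hat p\rceil\le2/\hat p$ and $\beta=13\varepsilon H\le1/4$. The graph has $H$ hubs, a group $S_{i,h}$ of $a_i$ sources for each round $i\in\{1,\dots,K\}$ and each hub $h$, and a set $B$ of sinks formed by the remaining nodes. The contagion has one state vector per round, so $1+L\le K$. We use two versions.

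- For the general statement, $a_i=2$. In round $i$, the nodes of state $1$ are those of the groups $S_{i,h}$, over all $h$.
- For the non-decreasing contagion, $a_i=2^i$. In round $i$, the nodes of state $1$ are those of the groups $S_{i',h}$ with $i'\le i$.

Hubs and sources number $H(2K+1)$ in the first version and $H(2^{K+1}-1)$ in the second. In both, the bound on $K$ gives $|B|\ge n/2$.

Each source of $S_{i,h}$ has an edge to $h$, and each hub has an edge to every sink. Each group $c=(i,h)$ has an independent uniform sign $\xi_c\in\{-1,1\}$. Given the signs, each direct edge from a source of group $c$ to a sink is *missing* independently with probability $1/2+\xi_c\beta$. There are no other edges. Let $Y_c$ be the number of missing edges of group $c$.

Only hubs are internal to shortest paths. Suppose that $k_i$ nodes have state $1$ in round $i$. Then $C_x(h)=k_i(n-1-k_i)$, which lies between $k_i|B|$ and $k_in$. The numerator $N_x(h)$ is the sum of $Y_c$ over the groups of $h$ that have state $1$, so it is at most $k_i|B|/H$. Hence all centralities are at most $1/H\le\hat p$.

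*Tracking reveals the signs.* An $\varepsilon$-approximation in round $i$ gives $N_x(h)$ within $\varepsilon k_in$. In the first version, this numerator is $Y_{i,h}$, and $k_i=Ha_i$. In the second, $Y_{i,h}$ is the difference between the numerators of rounds $i$ and $i-1$, and $k_i+k_{i-1}\le3Ha_i$ (both quantities are taken as zero in round $0$). In either case, we obtain the fraction $Y_{i,h}/(a_i|B|)$ within $6\varepsilon H<\beta/2$.

Since $a_i|B|\ge n$, Hoeffding's inequality puts this fraction within $\beta/2$ of $1/2+\xi_c\beta$, except with probability $2\exp(-n\beta^2/2)\le\delta/n$. There are $m=KH\le n$ groups. So a correct algorithm yields all $m$ signs with probability at least $1-2\delta$.

*Cost of finding the signs.* We may assume that no pair is examined twice. A pair from a source of group $c$ to a sink reveals one fresh toss of a coin with bias $1/2+\xi_c\beta$. Other pairs reveal nothing. Let $\lambda_c$ be the log-likelihood ratio of $\xi_c=1$ against $\xi_c=-1$ when the algorithm stops.

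The likelihood of the observations factors over the groups. So, given the observations, the signs are independent, and $\xi_c$ has mean $\tanh(\lambda_c/2)$. Let $\Phi=\sum_c\exp(-|\lambda_c|)$. Any guess of all the signs is correct with conditional probability at most
$$\prod_c\frac1{1+\exp(-|\lambda_c|)}\le\frac1{1+\Phi}.$$
Hence $\mathbb E[\Phi/(1+\Phi)]\le2\delta$. By Markov's inequality, with probability at least $1/2$ we have $\Phi/(1+\Phi)\le4\delta$, and so $\Phi\le8\delta\le1/2$. On this event every $|\lambda_c|\ge\ln2$, which gives $\tanh(|\lambda_c|/2)\ge1/3$. Jensen's inequality also gives $\sum_c|\lambda_c|\ge m\ln(m/(8\delta))$. Therefore
$$\mathbb E\sum_c\xi_c\lambda_c=\mathbb E\sum_c\lambda_c\tanh(\lambda_c/2)\ge\frac m6\ln\frac m{8\delta}.$$

On the other hand, given the signs and the past, each toss increases $\sum_c\xi_c\lambda_c$ in expectation by $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$. The number of tosses is bounded by $n^2$, so by optional stopping its expectation is at least
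$$\frac{m}{96\beta^2}\ln\frac m{8\delta}=\Omega\Big(K\frac{\hat p}{\varepsilon^2}\ln\frac K{\hat p\delta}\Big).$$
The last step uses $1/\hat p\le H\le2/\hat p$ and $m/\delta\ge16$. This bound holds on average over the random graph, so it holds for some graph of the family. ∎
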